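# A Short Proof of the Peak-Age Violation Bound for Generalized Round Robin with Infinite Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that the peak age of information exceeds a threshold measures how reliably a status update system stays fresh. Lin, Huang, and Hsu bounded this probability for periodic heterogeneous sources with i.i.d. transmission times, generalized round-robin scheduling, and infinite first come first serve queues. This paper gives a short, self-contained proof of their upper bound. The Chernoff exponents involved are affine in the number of scheduling iterations, so two values of the Chernoff parameter handle all iterations at once. No series has to be summed or truncated. The exponent is unchanged, the system-dependent prefactor becomes 2, and the stability hypothesis is not needed. Combined with Cramér's theorem, the argument also gives the exact many-source decay rate for a fixed update, with fixed group fractions and a fixed relative position in the round.

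## I. Introduction

A monitor in the Internet of Things can act only on the last update it has received. The age of information (AoI) [1] is the time since that update was generated, and the peak AoI is its value just before the next delivery. Applications with strict freshness requirements need a bound on the tail of the peak AoI. For a single periodic source, age tails were studied by Seo and Choi [2] and by Champati *et al.* [3].

With many sources, the schedule also matters. In [4], round robin was analyzed for sources with a common period. In [5], Lin, Huang, and Hsu introduced the generalized round-robin (GRR) policy for sources with different periods. Their main result [5, Theorem 1] bounds the age violation probability under the infinite packet queueing (IPQ) discipline. Both papers unroll a waiting time recursion and take a union bound over past rounds. They then split the resulting series into a finite part and a geometric tail, which is controlled by a stability hypothesis.

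Replacing a union bound by a maximal inequality is a classical idea. Kingman [6] applied an exponential martingale to waiting times, and Zhong *et al.* [7] did so for the peak AoI of a single source. The underlying inequality is due to Ville; see Howard *et al.* [8] for an account. In sequential testing, a boundary is often covered by several lines, each with its own martingale; see Shin *et al.* [9] and the related bound of Lorden [10]. Our proof uses these ideas. The added observation is that, in the present problem, two martingales suffice and lose nothing in the exponent. We know of no reference for this step (Lemma 2), though it may be folklore.

The contributions are as follows:

1. For GRR under the IPQ with i.i.d. transmission times, we prove [5, Theorem 1] from first principles, for every number of sources, every update, and every threshold. The prefactor $\tilde d c'+1$ of [5], where $\tilde d$ is the period of the schedule and $c'\ge1$ is a truncation index, is replaced by 2. Stability is not assumed.

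2. We find the exact decay rate as the number of sources grows, when the update index, the group fractions, and the source's relative position in its round are fixed. In this regime, the lower bound of [5, Theorem 2] follows for all sufficiently large systems.

The single packet queue, which is treated separately in [5], is not considered here.

Section II describes the model. Section III contains the age analysis and the bounds. Section IV compares the proofs, and Section V concludes.

### A. Notation

We write $(x)^+=\max\{x,0\}$ and $[L]=\{1,\dots,L\}$. The indicator of an event is $\mathbb 1_{\{\cdot\}}$. The symbols for the system follow [5].

## II. System Model and Problem Formulation

We recall the network of [5] in Section II-A and the performance metric in Section II-B.

### A. Network model

A base station (BS) forwards the packets of $n$ sources, one packet at a time. There are $\eta$ groups of sources, and group $g$ has $\alpha_g n$ members. Fix $b>0$ and integers $1=d_1<\dots<d_\eta$. The $k$-th packet of source $i$ in group $g$, denoted $(g,i,k)$, arrives at time
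$$S_{g,i}(k)=(k-1)d_g nb,\qquad k\ge1 .$$
The system is empty before time 0. Under the IPQ, no packet is discarded, and each source's packets are sent in order of arrival.

The transmission times are i.i.d. copies of a nonnegative random variable $V$. Let $\Lambda_v(\theta)=\log\mathbb E[e^{\theta V}]$ and $\Theta=\{\theta\ge0:\Lambda_v(\theta)<\infty\}$. All our exponents are values of the function
$$I(q,y)=\sup_{\theta\in\Theta}\{\theta y-q\Lambda_v(\theta)\}\in[0,\infty].\tag{1}$$
It is nondecreasing in $y$ and satisfies $I(cq,cy)=cI(q,y)$ for $c>0$.

### B. Age of information and problem formulation

Let $D_{g,i}(k)$ be the departure time of packet $(g,i,k)$. Its peak age is
$$A_{g,i}(k)=D_{g,i}(k)-S_{g,i}(k-1),$$
where $S_{g,i}(0)=-d_gnb$, in agreement with [5, Eq. (9)].

**Definition 1 (Age violation probability).** For $x>0$, the age violation probability of packet $(g,i,k)$ is $\Pr(A_{g,i}(k)\ge nx)$.

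We seek an exponential bound on this probability whose prefactor grows with neither $n$ nor $k$.

## III. GRR under the IPQ

Section III-A recalls the policy. Section III-B expresses the peak age through a random walk, and Section III-C bounds the age violation probability.

### A. The GRR policy

**Definition 2 (Generalized round robin [5]).** The BS works in rounds $r=0,1,2,\dots$. In round $r$, it visits in increasing order the groups $h$ for which $d_h$ divides $r$. It sends one packet from each source of these groups, in order of index. It idles only when the next packet in this order has not arrived.

Under the IPQ, round $r$ therefore carries exactly the packets that arrive at time $rnb$. The schedule repeats after $\tilde d=\operatorname{lcm}(d_1,\dots,d_\eta)$ rounds, called an iteration. Any $\tilde d$ consecutive rounds carry $n\rho$ packets, where
$$\rho=\sum_{h=1}^{\eta}\frac{\tilde d}{d_h}\alpha_h .$$

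### B. Age analysis under the IPQ

Fix a packet $(g,i,k)$, which we call the tagged packet. It is sent in round $r^*=d_g(k-1)$. Put $k'=\lceil r^*/\tilde d\rceil$.

For $0\le j\le r^*$, let $nq_j$ be the number of packets sent from the start of round $r^*-j$ up to and including the tagged packet. Write $m=q_0$. Counting by iterations gives, for integers $\ell\ge0$,
$$q_j\le m+\ell\rho\quad\text{whenever } j\le\ell\tilde d .\tag{2}$$

List the transmission times backward from the tagged packet as $X_1,X_2,\dots$, so that $X_1$ is its own. When the list is exhausted, continue it with independent copies of $V$. The order of service is deterministic, so the $X_s$ are i.i.d. Let $Z_s=X_1+\dots+X_s$.

The first lemma is the usual busy period formula of Lindley [11]. It corresponds to [5, Lemma 2], and we prove it directly.

**Lemma 1.** *The peak age of the tagged packet is*
$$A_{g,i}(k)=d_gnb+\max_{0\le j\le r^*}\{Z_{nq_j}-jnb\}.\tag{3}$$

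*Proof:* Round $r^*-j$ cannot start before its packets arrive, so
$$D_{g,i}(k)\ge(r^*-j)nb+Z_{nq_j}\quad\text{for every } j.$$
Among rounds $0,\dots,r^*$, take the last one that starts at the arrival time of its packets; round 0 is such a round. From then on the BS is busy until the tagged packet departs, so equality holds for the corresponding $j$. Subtracting $S_{g,i}(k-1)=(r^*-d_g)nb$ gives (3). ∎

### C. Age violation probability analysis under the IPQ

The next lemma is the key step. Along arithmetic progressions, a union of any number of tail events costs at most twice the largest of their Chernoff bounds.

**Lemma 2.** *Let $s_1,\dots,s_L$ be an arithmetic progression of positive integers, and let $a_1,\dots,a_L$ be an arithmetic progression of real numbers. Then*
$$\Pr\big(Z_{s_\ell}\ge a_\ell\text{ for some }\ell\in[L]\big)\le2\exp\Big\{-\min_{\ell\in[L]}I(s_\ell,a_\ell)\Big\}.\tag{4}$$

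*Proof:* Fix a real $u<\min_\ell I(s_\ell,a_\ell)$. Say that $\theta\in\Theta$ *covers* $\ell$ if
$$\theta a_\ell-s_\ell\Lambda_v(\theta)\ge u .$$
By (1), every index is covered by some $\theta$. The left side is affine in $\ell$, so the indices covered by any one $\theta$ form an initial or a final segment of $[L]$. Each of these segments lies in the longest initial one or in the longest final one. Hence at most two values of $\theta$ cover all of $[L]$.

For each of these values, put $M_s=\exp\{\theta Z_s-s\Lambda_v(\theta)\}$. If $\theta$ covers $\ell$ and $Z_{s_\ell}\ge a_\ell$, then $M_{s_\ell}\ge e^u$. So on the event in (4), one of at most two such processes reaches $e^u$ by time $t=\max_\ell s_\ell$.

Each does so with probability at most $e^{-u}$. This is Ville's inequality, and we include its proof. Let $T$ be the first $s\ge1$ with $M_s\ge e^u$. For $s\le t$, the ratio $M_t/M_s$ has mean one and is independent of $X_1,\dots,X_s$. Therefore
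$$1=\mathbb E[M_t]\ge\sum_{s=1}^{t}\mathbb E[M_t\mathbb 1_{\{T=s\}}]=\sum_{s=1}^{t}\mathbb E[M_s\mathbb 1_{\{T=s\}}]\ge e^u\Pr(T\le t).$$
The probability in (4) is thus at most $2e^{-u}$. Let $u$ increase to the minimum, which may be infinite. ∎

We can now state the upper bound.

**Theorem 1.** *In the model of Section II with GRR under the IPQ, for every $n$, every packet $(g,i,k)$, and every $x>0$,*
$$\Pr(A_{g,i}(k)\ge nx)\le2\exp\Big\{-n\min_{0\le\ell\le k'}\gamma^{(U,\ell)}\Big\},\tag{5}$$
*where*
$$\gamma^{(U,\ell)}=I\big(m+\ell\rho,\;x-d_gb+(\ell-1)^+\tilde db\big).\tag{6}$$
*In particular, the bound holds with prefactor $\tilde dc'+1$ for every positive integer $c'$.*

*Proof:* See Appendix A. ∎

**Remark 1.** Moving the factor $\ell'$ inside the supremum in [5, Eqs. (14)–(16)] gives exactly (6). Theorem 1 therefore contains [5, Theorem 1], without its hypothesis $\rho\Lambda_v(\theta)<\tilde d\theta b$. The comparison uses three conventions of [5], which we make explicit.

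- The parameter $c'>0$, like $k>0$, is an integer: it is the index at which a series is split in [5, Appendix B]. Inequality (5) also covers every real $c'\ge1/\tilde d$. We claim no prefactor below 2.
- The suprema exclude negative $\theta$, as in the proof in [5]. Otherwise the bound would be false. For exponential $V$, $k=1$, and $x<d_gb$, the probability is 1 while the exponent would be infinite.
- Our $m$ is $m_{g,i}(k)$ of [5]. It counts the tagged packet, as required by [5, Eq. (12)] and by the value $i/n$ in [5, Corollary 3].

Theorem 1 rounds the length of the busy period to whole iterations. Without this rounding, the same lemmas give the exact rate. Define
$$\gamma^*=\min_{0\le j\le r^*}I\big(q_j,\;x-d_gb+jb\big),$$
and write the exponents of [5, Theorem 2] as
$$\gamma^{(L,\ell)}=I\big(m+(\ell-1)^+\rho,\;x-d_gb+\ell\tilde db\big).$$

**Theorem 2.** *In the setting of Theorem 1,*
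$$\Pr(A_{g,i}(k)\ge nx)\le2\tilde d\,e^{-n\gamma^*}.\tag{7}$$
*Now fix $x,b,g,k$, the $d_h$ and $\alpha_h$, the ratio $m>0$, and the law of $V$. Let $n\to\infty$ through values for which $nm$ and all $n\alpha_h$ are integers. Then*
$$-\lim_{n\to\infty}\frac1n\log\Pr(A_{g,i}(k)\ge nx)=\gamma^*.\tag{8}$$
*Consequently, for every $\epsilon>0$ and all sufficiently large such $n$,*
$$\Pr(A_{g,i}(k)\ge nx)\ge\exp\Big\{-n\Big(\min_{0\le\ell\le k'}\gamma^{(L,\ell)}+\epsilon\Big)\Big\}.\tag{9}$$

*Proof:* See Appendix B. ∎

**Remark 2.** The restriction to large $n$ is not written in [5, Theorem 2], but it is necessary. Take $n=\eta=k=1$, $V\sim\mathsf{Exp}(1)$, and $x=b+1$. The probability is $e^{-1}$ and $\gamma^{(L,0)}=0$, so (9) fails for $\epsilon<1$.

## IV. Discussion

A union bound over iterations gives the exponent of (5), but with a prefactor of order $k'$. Such a bound becomes useless as the system keeps running. Most of the work in [5, Appendix B] goes into removing this dependence on $k$. The sum is extended to an infinite series and split at $c'$. Its tail is summed using stability, and then compared with the largest term. For that comparison, $c'$ must be chosen according to the system parameters.

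The covering argument in Lemma 2 replaces all of these steps. It uses only the monotonicity of an affine sequence. It does not locate the dominant busy period, use convexity of $\Lambda_v$, or require a supremum to be attained.

One martingale would not suffice for Lemma 2, because the constant 2 there is optimal. Let $V$ equal $2$ with probability $p$, equal $3$ with probability $p^2$, and vanish otherwise. Take $(s_1,a_1)=(1,3)$ and $(s_2,a_2)=(2,4)$. The event in (4) contains the disjoint events $\{X_1=3\}$ and $\{X_1=X_2=2\}$, so its probability is at least $2p^2$. On the other hand, $e^{-I(1,3)}=p^2$, and the choice $e^\theta=p^{-2/3}$ gives
$$e^{-I(2,4)}\le p^2(1+2p^{1/3})^2 .$$
Letting $p\to0$ proves the claim. This example concerns the lemma only, and does not show that 2 is optimal in Theorem 1.

## V. Conclusion

For periodic sources with i.i.d. transmission times, the peak-age bound of [5] for GRR under the IPQ follows from the busy period formula and two applications of a maximal inequality. The proof gives the prefactor 2 for every update and needs no stability hypothesis. It relies on the order of service being deterministic and periodic. Extending it to schedules that react to the queues is a natural next question.

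## Appendix A: Proof of Theorem 1

Put
$$y=x-d_gb,\qquad s_\ell=n(m+\ell\rho),\qquad a_\ell=n\big(y+(\ell-1)^+\tilde db\big),$$
so that $I(s_\ell,a_\ell)=n\gamma^{(U,\ell)}$.

If $k=1$, Lemma 1 shows that the violation event is $\{Z_{s_0}\ge a_0\}$. Lemma 2 with a single term gives (5).

Let $k\ge2$, so that $k'\ge1$. By Lemma 1, a violation means that $Z_{nq_j}\ge n(y+jb)$ for some $0\le j\le r^*$. Since $r^*\le k'\tilde d$, there is $\ell\in[k']$ with $(\ell-1)\tilde d\le j\le\ell\tilde d$. Then
$$Z_{s_\ell}\overset{(a)}{\ge}Z_{nq_j}\ge n(y+jb)\overset{(b)}{\ge}a_\ell ,$$
where (a) uses (2) and $V\ge0$, and (b) uses $j\ge(\ell-1)\tilde d$. Both $s_\ell$ and $a_\ell$ are arithmetic progressions for $\ell\in[k']$. Lemma 2 therefore gives (5) with the minimum taken over $[k']$. Including $\ell=0$ in the minimum can only enlarge the bound. ∎

## Appendix B: Proof of Theorem 2

Let $y=x-d_gb$. By Lemma 1, the violation event is the union of the events
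$$\mathcal E_j=\{Z_{nq_j}\ge n(y+jb)\},\qquad 0\le j\le r^*.$$
Since $q_{j+\tilde d}=q_j+\rho$ whenever $j+\tilde d\le r^*$, Lemma 2 applies to each nonempty residue class of $j$ modulo $\tilde d$. Adding these at most $\tilde d$ bounds gives (7).

For the reverse direction, we use Cramér's theorem in the following form [12]. For a random walk with i.i.d. real steps and every real $z$,
$$\lim_{s\to\infty}\frac1s\log\Pr(Z_s\ge sz)=-\sup_{\theta\ge0}\big\{\theta z-\log\mathbb E[e^{\theta X_1}]\big\}.$$
In the stated regime, $r^*$ and the numbers
$$q_j=m+\sum_{r=r^*-j}^{r^*-1}\ \sum_{h:\,d_h\mid r}\alpha_h>0$$
do not depend on $n$. Taking $s=nq_j$ and $z=(y+jb)/q_j$ gives
$$\frac1n\log\Pr(\mathcal E_j)\longrightarrow-I(q_j,y+jb).$$
The violation event contains $\mathcal E_j$ for an index $j$ attaining $\gamma^*$. Together with (7), this proves (8).

Finally, for $0\le\ell\le k'$, take $j=(\ell-1)^+\tilde d\le r^*$. Then $q_j=m+(\ell-1)^+\rho$ and $j\le\ell\tilde d$, so
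$$\gamma^*\le I(q_j,y+jb)\le\gamma^{(L,\ell)} .$$
Hence (9) follows from (8) when the minimum in (9) is finite. When it is infinite, the right side of (9) is zero. ∎
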